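# A Variance Criterion for $\mathbb Z_q$ Surface Code Decoding at Large $q$ and Asymptotically Exact Nishimori Thresholds for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surface code thresholds are known accurately from simulations and replica estimates, while rigorous bounds usually lie far below them. Here we prove that any fixed i.i.d. symmetric shift noise with finite third moment and variance below $1/\pi$ is corrected by the $\mathbb Z_q$ toric code for all sufficiently large $q$. With perfect syndromes, the failure probability is exponentially small in the linear size. For shifts by $\pm1$ this gives a threshold of at least $31.8\%$ for every $q\ge9$. For clock noise it gives $\liminf_{q\to\infty} q^2T_2^*\ge13.06$, which rules out the recent estimate $12.249$ as the exact large-$q$ value. The criterion follows from a universal gap: under a mild nondegeneracy condition, the least variance left by projecting the noise onto local syndrome data is either zero or at least $1/\pi$. For Gaussian noise we prove a matching converse in two limits. The threshold of the integer-valued code tends to exactly $1/\pi$ when strong plaquette noise is added. After normalization, the same holds for independent noise on bonds of growing range. In both limits the Nishimori coupling is twice the clean Kosterlitz–Thouless value.

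---

The optimal threshold of a topological code is the Nishimori point of a disordered spin model [1], and on lattices with loops such points are rarely known exactly. Mukherjee and Trebst [2] recently proposed to compute them from the clean critical coupling, through a replica projection whose leading term is $\beta_c^{\rm Nishimori}=2\beta_c^{\rm clean}$. Their scheme reproduces the Kesten–Stigum threshold on trees, and they expect it to become exact for $\mathbb Z_q$ clock models at large $q$. They also point out that it is not known to give a bound, and that adding replicas does not improve it.

Here we show that a different projection gives rigorous answers at large $q$. For shift errors of variance $v$, we find that decoding succeeds whenever

$$v<\frac1\pi . \tag{1}$$

The noise law is fixed, symmetric, and has a finite third moment, but is otherwise arbitrary. A clean height model is expected to roughen when its stiffness reaches the Kosterlitz–Thouless value $\pi/2$ [3,4]. The coupling $1/v=\pi$ in Eq. (1) is twice this value. We prove that it is the exact limiting threshold for two families of two-dimensional Gaussian models. Table I collects the results.

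**TABLE I. Thresholds proved in this work.**

| Model | Result | For comparison |
|---|---|---|
| $\mathbb Z_q$, $q\ge9$, shifts $\pm1$ with total probability $p$ | $p_c\ge1/\pi\approx31.8\%$ | $7.5\%$, from the path counting of [1] applied to oriented paths |
| $\mathbb Z_q$ clock noise, $q\to\infty$ | $\liminf q^2T_2^*\ge13.06$ | estimate $12.249$ [2] |
| Gaussian noise, $q=\infty$, plaquette variance $\kappa$ | $v_c\ge1/\pi$, and $v_c\to1/\pi$ as $\kappa\to\infty$ | clean value $2/\pi$ |
| Gaussian noise, $q=\infty$, bonds of range $R$ | $m_R\beta_N\to\pi$ as $R\to\infty$ | clean value $\pi/2$ |

The closest earlier work is that of Garban and Sepúlveda [5], who reconstruct a lattice Gaussian free field $\phi$ from $e^{iT\phi}$. They prove success at small $T$ and failure at large $T$. They also explain how reconstruction from imaginary multiplicative chaos, obtained in the continuum by Aru and Junnila [6], leads to macroscopic reconstruction on the lattice. The range $T<2\sqrt\pi$ of that chaos is Eq. (1) for Gaussian noise. The Gaussian constant and the use of imaginary chaos thus go back to these works, and the same constant appears in the replica analysis of Cardy and Ostlund [7]. We add non-Gaussian noise (including Pauli noise), finite $q$, exponential error suppression, the gap, and the sharp converse. For clean models, the rough phase has been established up to the Kosterlitz–Thouless value in the analogous limits [8,9].

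***Inference setting.—*** Consider the $L\times L$ square lattice on a torus, with the edge $(z,\mu)$ pointing from $z$ in direction $\mu=1,2$. The edges suffer shifts

$$n=\xi+\partial\omega . \tag{2}$$

The $\xi_e$ are i.i.d. real variables of variance $v$. The $\omega_f$ are i.i.d. variables on the faces, independent of $\xi$, and $\partial\omega$ circulates the amount $\omega_f$ counterclockwise around each face $f$. This plaquette noise carries no flux around the torus and may be zero.

Let $\zeta_e$ be the integer nearest to $n_e$. The decoder receives the syndrome $\operatorname{div}\zeta \bmod q$ and the values $n_e\bmod1$. It must output the fluxes of $\zeta$ modulo $q$ through two fixed noncontractible cuts, one in each direction. We write $P_{\rm fail}$ for the optimal failure probability. We allow $q=\infty$, in which case nothing is reduced modulo $q$.

For integer $\xi$ and $\omega=0$ this is the $\mathbb Z_q$ toric code under Pauli shifts. For real shifts it is the toric code concatenated with Gottesman–Kitaev–Preskill qudits, decoded with analog information [10]. We assume throughout:

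**(H)** The laws of $\xi_e$ and $\omega_f$ are symmetric and have finite third absolute moments. Moreover $\mathbb Ee^{2\pi i\omega_f}\ne0$, and $\mathbb Ee^{it\xi_e}\ne0$ for $|t|\le\pi/2$.

The last condition is automatic under Eq. (1), since $\mathbb E\cos t\xi_e\ge1-vt^2/2$.

We call the noise *stably decodable* if there are $c,\varepsilon>0$ and finite $q_0,L_0$ such that

$$P_{\rm fail}\le e^{-cL}\qquad(L\ge L_0,\quad q_0\le q\le\infty),$$

and this bound persists when the law of $\xi_e$ is replaced by any law within total variation distance $\varepsilon$.

***Block projection.—*** A block $B$ of side $b$ is a translate of $\{0,\dots,b-1\}^2$. It owns the edges $(z,\mu)$ with $z\in B$ and the faces whose lower left corner lies in $B$. Its interior $B^\circ$ is the corresponding translate of $\{1,\dots,b-1\}^2$.

Let $\mathcal F_B$ be generated by $\operatorname{div}n$ on $B^\circ$ and by $n\bmod1$ on the edges touching $B^\circ$. These data depend only on variables owned by $B$, so disjoint blocks are independent. We project the total shift in the block onto its data and keep the residual:

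$$H_B=\sum_{z\in B}(\xi_{z,1},\xi_{z,2}),\qquad Y_B=H_B-\mathbb E[H_B\mid\mathcal F_B]. \tag{3}$$

The edges that do not touch $B^\circ$ contribute independent noise, equally in both directions. The remaining contribution has the symmetry of the square $B^\circ$. Hence

$$\operatorname{Cov}Y_B=b^2v_b\,\mathbb 1,\qquad v_*:=\inf_b v_b, \tag{4}$$

for numbers $v_b\le v_1=v$. Our first result says that the renormalized variance $v_*$ cannot be small without vanishing.

**Theorem 1.** *Under (H), either $v_*=0$ or $v_*\ge1/\pi$. If $v_*=0$, the noise is stably decodable. In particular it is stably decodable if $v<1/\pi$, or if $v_b<1/\pi$ for a single $b$.*

The proof occupies Appendices A–C. Each block size supplies a rigorous criterion. Since $v_{kb}\le v_b$, passing to a multiple of the block size can only improve it.

***Exactness for Gaussian noise.—*** Theorem 1 holds for Gaussian plaquette noise of any strength. When that noise is strong, the criterion becomes sharp.

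**Theorem 2.** *Let $\xi_e$ and $\omega_f$ be centered Gaussians with variances $v>1/\pi$ and $\kappa$. There are $\kappa_0,L_0$ and $c>0$, depending only on $v$, such that $P_{\rm fail}\ge c$ for all $\kappa\ge\kappa_0$, $L\ge L_0$ and $2\le q\le\infty$.*

The proof is in Appendix D. For these models Theorem 1 forces $1/\pi\le v_*\le v$, so the size of the gap is optimal as well.

The two theorems also determine a limiting threshold with independent noise. Join any two faces at $\ell^\infty$ distance at most $R$ by a bond, and give each bond independent Gaussian noise of variance $1/\beta$. This noise is observed modulo gradients of integer height functions with arbitrary windings. The task is to recover it modulo gradients of periodic integer height functions. This is the range-$R$ discrete Gaussian model on the Nishimori line. Its natural normalization is

$$m_R=\tfrac12\sum_{\|y\|_\infty\le R}y_1^2 .$$

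**Corollary 3.** *Let $v_c(\kappa)$ be the supremum of the variances at which $P_{\rm fail}\to0$ in the Gaussian model (2) with $q=\infty$. Let $\beta_N(R)$ be the infimum of the couplings at which the failure probability tends to zero in the range-$R$ model. Then $v_c(\kappa)\ge1/\pi$ and $m_R\beta_N(R)\le\pi$ for all $\kappa\ge0$ and $R\ge1$, and*

$$\lim_{\kappa\to\infty}v_c(\kappa)=\frac1\pi,\qquad \lim_{R\to\infty}m_R\,\beta_N(R)=\pi . \tag{5}$$

*Proof.* Adding independent noise cannot help, since the decoder could add it itself. The claims about $v_c$ therefore follow from the two theorems.

In either model, decompose the noise orthogonally into the gradient of a real height function $h$, with real windings, and a remainder. The remainder is known and independent of $h$. The function $h$ is known modulo constants and integer height functions, and the task is to find its two windings.

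Put $v=1/(\beta m_R)$ in the range-$R$ model. In both models the windings are then independent $N(0,v)$ variables, independent of the periodic part of $h$. The nonzero Fourier modes of the periodic part have variance $v/\lambda(k)+\kappa$ in the model (2) and $vm_R/\lambda_R(k)$ in the range-$R$ model, where

$$\lambda(k)=4-2\cos k_1-2\cos k_2,\qquad\lambda_R(k)=\sum_{\|y\|_\infty\le R}(1-\cos k\cdot y).$$

On $[-\pi,\pi]^2$, both $1/\lambda$ and $m_R/\lambda_R$ differ from $|k|^{-2}$ by bounded functions. Also $m_R/\lambda_R\ge\max(|k|^{-2},cR^2)$. For $0<\epsilon<1$ this gives

$$\frac{1-\epsilon}{\lambda(k)}+c\epsilon R^2-C\ \le\ \frac{m_R}{\lambda_R(k)}\ \le\ \frac1{\lambda(k)}+C_R .$$

A Gaussian with larger covariance is obtained by adding independent noise. The upper bound and Theorem 1 thus give success for $v<1/\pi$. The lower bound and Theorem 2 give failure when $(1-\epsilon)v>1/\pi$ and $R$ is large. ∎

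***$\mathbb Z_q$ clock models.—*** Clock noise at temperature $T$ has $\omega=0$ and

$$\mathbb P(\xi_e=k)\propto\exp[\cos(2\pi k/q)/T],\qquad -q/2<k\le q/2 .$$

Let $T_2^*(q)$ be the supremum of the temperatures below which $P_{\rm fail}\to0$.

**Corollary 4.** *(i) If $q\ge9$ and each qudit is shifted by $+1$ or $-1$ with probability $p/2$ each, then $P_{\rm fail}$ is exponentially small in $L$ for every $p<1/\pi$. (ii) For clock noise, $\liminf_{q\to\infty}q^2T_2^*(q)\ge13.06$.*

*Proof.* (i) The integer syndrome lies in $[-4,4]$, so its residue modulo $q$ determines it. Apply Theorem 1 with $q=\infty$ and $v=p$.

(ii) Put $T=\tau/q^2$. As $q\to\infty$, the clock law converges in total variation to $\mu_\tau(k)\propto e^{-2\pi^2k^2/\tau}$. The convergence is uniform for bounded $\tau$, because $1-\cos(2\pi k/q)\ge8k^2/q^2$. The variance of $\mu_\tau$ increases with $\tau$ and equals $0.3182\ldots<1/\pi$ at $\tau=13.06$. The family $\{\mu_\tau:0\le\tau\le13.06\}$, with $\mu_0$ the point mass at zero, is compact. Finitely many of the neighborhoods supplied by Theorem 1 therefore contain all the corresponding clock laws once $q$ is large. ∎

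The value $12.249$, obtained in Ref. [2] from the clean input $q^2/8\pi$, is thus not the exact limit.

Part (ii) does not cover small $q$, but the numerical data are suggestive. The thresholds $T_2^*\approx0.30$ at $q=6$ and $T_2^*\approx0.185$ at $q=8$ [2,11] both correspond to a variance of about $0.32$.

***Why $1/\pi$?—*** The following heuristic guides both proofs. The unknown part of the noise is a height field that is known modulo one. Its fluctuations below the scale $\ell$ damp the phase $e^{2\pi ih}$ by a factor $\ell^{-\pi v}$, and a box of side $\ell$ contains $\ell^2$ such phases.

In a clean model the amplitudes add, which gives the condition $\ell^2\ell^{-\pi v}\gg1$. In an inference problem their squares add, which gives $\ell^2\ell^{-2\pi v}\gg1$. This is the Kesten–Stigum criterion, with length scales in place of the generations of a tree. It also explains why the factor two of Ref. [2] is exact in Eq. (5).

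***Discussion.—*** Projecting the noise onto local data and comparing the residual with a clean critical value gives a hierarchy of rigorous threshold bounds. Its first level is already asymptotically exact in two Gaussian families.

Several questions remain open. We do not claim that $1/\pi$ is the exact threshold for independent nearest-neighbor noise, nor that $v_*>0$ always prevents decoding. Outside Corollary 4(i) the required size of $q$ is not explicit, and we do not address the running time of the decoder. The qubit threshold and the upper clock transition are outside the scope of these results.

## Appendix A: Vortex observables

### Conventions

Identify the plane with $\mathbb C$ and faces with their centers. A *form* $A$ is a real function on edges. We write $A(z)\in\mathbb R^2$ for its two values at $z$, $dA$ for its circulation around faces, and $\langle A,n\rangle=\sum_eA_en_e$. For finitely supported $A$ and $\theta$,

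$$\langle A,\partial\omega\rangle=\sum_f(dA)_f\,\omega_f,\qquad\langle\nabla\theta,n\rangle=-\sum_z\theta_z\operatorname{div}n(z).$$

An *observable* of a region is a function of $\operatorname{div}n$ and $n\bmod 1$ in that region.

We fix $b$ and let a second scale $\ell$ tend to infinity. Constants $C$ are absolute. Constants $C_b$, and those in $O_b(\cdot)$, may depend on $b$ and on the noise laws, but not on $\ell$. A form is *regular* on a region if it is bounded there by $C/\ell$ and its values at neighboring sites differ by at most $C/\ell^2$.

For a face $x$, let $\alpha_x(e)$ be the signed angle subtended by the edge $e$ at $x$. With $t_x=1+|z-x|$,

$$d\alpha_x=2\pi\delta_x,\qquad|\alpha_x(e)|\le\frac\pi2,\qquad\alpha_x(z)=\frac{i(z-x)}{|z-x|^2}+O(t_x^{-2}). \tag{A1}$$

Fix a smooth cutoff $\chi$ equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge3$. For faces $x,y$ within distance $\rho\in\{\ell,10\ell\}$ of a center $o$, define the dipole

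$$\Delta_{xy}=\alpha_x-\alpha_y+\nabla\Big[\Big(\chi\Big(\frac{z-o}{\rho}\Big)-1\Big)\operatorname{Arg}\frac{z-x}{z-y}\Big].$$

The last term is regular. Away from the segment $[x,y]$, the form $\alpha_x-\alpha_y$ is the gradient of the principal argument. Hence $\Delta_{xy}$ vanishes outside the disc of radius $3\rho+1$ about $o$, and

$$\Delta_{xy}=2\pi I_{xy}+\nabla\theta . \tag{A2}$$

Here $\theta$ is supported in that disc, and $I_{xy}$ is the signed indicator of the edges crossed by a shortest dual path between $x$ and $y$. Since $I_{xy}$ is integer valued, $e^{i\langle\Delta_{xy},n\rangle}$ is an observable of the disc.

### Corrected phases

For a block $B$ with corner $z_B$, put

$$X_B(A)=\sum_{e\in B}A_e\xi_e+\sum_{f\in B}(dA)_f\,\omega_f-A(z_B)\cdot\mathbb E[H_B\mid\mathcal F_B]. \tag{A3}$$

When $A$ contains a vortex $\pm\alpha_x$, we omit the last term for blocks within a distance $r_0$ of $x$. The $X_B(A)$ are centered and independent. If the blocks cover the supports of $A$ and $dA$, their sum is $\langle A,n\rangle$ minus an observable.

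Let $D$ be the set of faces within distance $\ell$ of a given face. Let $\Omega$ be a union of blocks of a tiling, all within distance $C\ell$ of $D$. A *vortex family* is a collection $(A_x)_{x\in D}$ such that $A_x-\alpha_x$ is regular on $\Omega$ and the adjacent edges. For such a family,

$$X_B(A_x)=A_x(z_B)\cdot Y_B+O_b(t_x^{-2})\quad\text{in }L^3, \tag{A4}$$

with $t_x$ evaluated at $z_B$. In particular $\|X_B(A_x)\|_3=O_b(t_x^{-1})$.

Choose $r_0$, independently of $\ell$, so large that every corrected block has $\operatorname{Var}X_B\le1$, and hence $|\mathbb Ee^{iX_B}|\ge1/2$. For an uncorrected block, $\mathbb Ee^{iX_B}$ is a finite product of characteristic functions. Those of $\xi$ are evaluated in $[-\pi/2-o(1),\pi/2+o(1)]$, and those of $\omega$ at $o(1)$ or $2\pi+o(1)$. By (H), all the numbers $|\mathbb Ee^{iX_B}|$ are therefore bounded away from zero for large $\ell$. We can thus define

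$$W=\frac1{|D|}\sum_{x\in D}\ \prod_{B\subset\Omega}\frac{e^{iX_B(A_x)}}{\mathbb Ee^{iX_B(A_x)}},\qquad \mathbb EW=1 . \tag{A5}$$

**Lemma 5.** *There is a continuous function $\Gamma$ on $[0,1/\pi)$ with $\Gamma(0)=1$, independent of $b$ and of the noise laws, such that $\limsup_{\ell\to\infty}\mathbb E|W|^2\le\Gamma(v_b)$ whenever $v_b<1/\pi$.*

*Proof.* For centered $X,X'$, the bounds $|e^{is}-1|\le|s|$ and $|e^{is}-1-is|\le s^2/2$ and Hölder's inequality give

$$\big|\mathbb Ee^{i(X-X')}-\mathbb Ee^{iX}\,\mathbb Ee^{-iX'}-\mathbb EXX'\big|\le C\big(\|X\|_3^2\|X'\|_3+\|X\|_3\|X'\|_3^2\big).$$

Apply this to $X=X_B(A_x)$ and $X'=X_B(A_y)$. The normalizations are bounded away from zero and equal $1+O_b(t_x^{-2})$ and $1+O_b(t_y^{-2})$. By Eqs. (4) and (A4),

$$\frac{\mathbb Ee^{i(X-X')}}{\mathbb Ee^{iX}\,\mathbb Ee^{-iX'}}=1+v_b\sum_{z\in B}A_x(z)\cdot A_y(z)+O_b\big(t_x^{-2}t_y^{-1}+t_x^{-1}t_y^{-2}\big). \tag{A6}$$

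Put $r=1+|x-y|$. The errors in Eq. (A6) sum over the blocks to $O_b(\ln(1+r)/r)$. For the main terms,

$$\sum_{z\in\Omega}A_x(z)\cdot A_y(z)\le2\pi\ln(\ell/r)+C .$$

Indeed, the sites with $|z-x|\le2r$ contribute at most $C$, and so do all terms containing a regular factor. At the other sites, Eq. (A1) gives $\alpha_x\cdot\alpha_y=|z-x|^{-2}+O(r|z-x|^{-3})$.

Now multiply Eq. (A6) over the blocks, using $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. The quadratic terms are $O_b(t_x^{-2}t_y^{-2})$ and are absorbed in the error. Thus

$$\mathbb E|W|^2\le\frac{e^{Cv_b}}{|D|^2}\sum_{x,y\in D}\Big(\frac\ell r\Big)^{2\pi v_b}\exp\Big(C_b\frac{\ln(1+r)}r\Big).$$

The last factor is bounded and tends to one as $r\to\infty$. The singularity is integrable because $2\pi v_b<2$. The right side therefore converges to

$$\Gamma(v_b)=\frac{e^{Cv_b}}{\pi^2}\int_{|x|\le1}\int_{|y|\le1}|x-y|^{-2\pi v_b}\,d^2x\,d^2y .\qquad∎$$

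All microscopic constants have dropped out of this limit. This is what makes the gap universal.

## Appendix B: The universal gap

Suppose $v_b<1/\pi$, and let $\ell$ be a multiple of $b$. Tile a block $B'$ of side $b'=100\ell$ by blocks of side $b$, and set

$$Y=\frac1{b'}\sum_{B\subset B'}(Y_B)_1 .$$

Then $\mathbb EY^2=v_b$. Since $\mathcal F_B\subset\mathcal F_{B'}$ for every small block,

$$v_{b'}=v_b-\mathbb E\big(\mathbb E[Y\mid\mathcal F_{B'}]\big)^2 . \tag{B1}$$

We bound the last term from below by constructing an observable that correlates with $Y$.

Take faces $u,w$ with $u-w=10\ell i$, whose midpoint is within distance one of the center of $B'$. Let $x$ and $y$ range over the faces within distance $\ell$ of $u$ and $w$, respectively. Define

$$A_{xy}=\Delta_{xu}+\Delta_{uw}+\Delta_{wy}.$$

The first and last dipoles have $\rho=\ell$ and centers $u$ and $w$. The middle one has $\rho=10\ell$ and is centered at the midpoint. All three are supported well inside $B'$. Let $\Phi$ be the average over $x,y$ of

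$$\prod_{B\subset B'}\frac{e^{iX_B(A_{xy})}}{\mathbb Ee^{iX_B(A_{xy})}} .$$

By Eqs. (A2) and (A3), $\Phi$ is $\mathcal F_{B'}$-measurable.

On the upper half of $B'$, the form $A_{xy}$ does not depend on $y$ and is a vortex family in $x$. On the lower half, $-A_{xy}$ does not depend on $x$ and is a vortex family in $y$. Thus $\Phi$ is a product of two independent averages of the form (A5), one of them conjugated. Lemma 5 gives

$$\limsup_{\ell\to\infty}\mathbb E|\Phi|^2\le\Gamma(v_b)^2 . \tag{B2}$$

Next, expanding the exponential to first order and using Eq. (A4),

$$\frac{\mathbb E[e^{iX_B}(Y_B)_1]}{\mathbb Ee^{iX_B}}=iv_b\sum_{z\in B}A_{xy}(z,1)+O_b(t_x^{-2}+t_y^{-2}).$$

These errors sum to $O_b(\ln\ell)$. Summation by parts gives

$$\sum_zA_{xy}(z,1)=\sum_f\operatorname{Im}(f)\,(dA_{xy})_f=2\pi\operatorname{Im}(x-y),$$

whose average over $x,y$ is $20\pi\ell$. By independence of the blocks, $\mathbb E[\Phi Y]\to i\pi v_b/5$.

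By Cauchy–Schwarz, the last term of Eq. (B1) is at least $|\mathbb E[\Phi Y]|^2/\mathbb E|\Phi|^2$. Letting $\ell\to\infty$ and using Eq. (B2), we obtain

$$v_*\le v_b-\Big(\frac{\pi v_b}{5\,\Gamma(v_b)}\Big)^2 . \tag{B3}$$

If $v_*<1/\pi$, apply this along block sizes with $v_b\to v_*$. Continuity of $\Gamma$ forces $v_*=0$. This proves the first assertion of Theorem 1.

## Appendix C: Decoding at vanishing residual variance

Assume $v_*=0$. We construct a coarse toric code in which errors are rare.

### Two local estimates

Fix a small absolute constant $\delta<1/10$, to be determined below. For $L\ge\ell^2$, choose a periodic rectangular grid of faces whose successive rows and columns are $\ell$ or $\ell+1$ apart. For a grid point $u$ and a link $uw$ between neighboring grid points, define

$$M_u(z)=\chi\Big(\frac{z-u}\ell\Big)\alpha_u(z),\qquad G_{uw}=\Delta_{uw}-M_u+M_w ,$$

where the dipole has $\rho=\ell$ and is centered at the midpoint. Put

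$$g_u=\frac{\langle M_u,\zeta\rangle}{2\pi},\qquad\gamma_{uw}=\frac{\langle G_{uw},\zeta\rangle}{2\pi}.$$

Since $n-\zeta$ is known, estimating these is equivalent to estimating the same pairings with $n$.

The vortices cancel in $G_{uw}$, so this form is regular. The sum $\sum_BX_B(G_{uw})$ therefore has second moment at most $Cv_b+O_b(1/\ell)$. It equals $\langle G_{uw},n\rangle$ minus an observable, and that observable provides an estimate of $\gamma_{uw}$.

The forms $A_x=\Delta_{xu}+M_u$, with dipoles of scale $\ell$ centered at $u$, are a compactly supported vortex family. Take $\Omega$ to cover their supports. Then Eqs. (A2) and (A3) give

$$W=e^{i\langle M_u,n\rangle}O_u$$

with $O_u$ an observable. By Lemma 5, $\mathbb E|W-1|^2\le\Gamma(v_b)-1+o(1)$. The argument of $O_u$ therefore provides an estimate of $g_u$ modulo one.

Choose $b$ with $v_b$ small enough, and then $\ell$ large enough. Each estimate is then accurate to within $\delta$, except with probability at most $\delta$. Each uses data within distance $C\ell$ only.

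### The coarse code

The decoder draws independent uniform variables $s_u\in[0,1)$. Define the integers

$$N_{uw}=\langle I_{uw},\zeta\rangle-\lfloor g_u+s_u\rfloor+\lfloor g_w+s_w\rfloor . \tag{C1}$$

The floor terms cancel along closed paths. The sum of $N$ around a grid cell is therefore, up to orientation, the total syndrome inside the cell. Its sums along noncontractible grid lines are the logical fluxes, up to known sums of syndromes.

By Eq. (A2), $\langle I_{uw},\zeta\rangle$ equals $\gamma_{uw}+g_u-g_w$ plus a local function of the syndrome. Writing $\{\cdot\}$ for the fractional part,

$$N_{uw}=\gamma_{uw}+\{g_u+s_u\}-\{g_w+s_w\}+\text{known terms}.$$

Each fractional part lies within $\delta$ of $0$ or $1$ with probability $2\delta$. Inserting the three estimates and rounding thus gives an integer $\hat N_{uw}$ that equals $N_{uw}$ except with probability at most $7\delta$.

At finite $q$, we feed this rule the syndrome representatives in $(-q/2,q/2]$. They agree with the integer syndromes if $|\zeta_e|<q/8$ throughout the window used by the rule. That window has a fixed finite size. For $q$ large and $\varepsilon$ small, the probability of a *fault* $\hat N_{uw}\ne N_{uw}$ is hence at most $8\delta$, even after an $\varepsilon$-perturbation of the noise law.

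Faults have a range of dependence of at most $C$ grid steps. Any $k$ specified links are therefore all faulty with probability at most $(8\delta)^{k/C}$.

### Counting failures

We finish with the counting argument of Ref. [1]. Choose a $\mathbb Z_q$-valued correction $e'$ on the links, of minimal support, such that $\hat N-e'$ has the observed cell sums. Output the fluxes of $\hat N-e'$.

The true error $e=\hat N-N$ is also an admissible correction. Call two links adjacent if they border a common cell. The restriction of $e-e'$ to any connected component of its support has zero cell sums.

If decoding fails, some component has a nonzero sum along a noncontractible grid line. It has the same sum along every parallel line, so it contains at least $L/(\ell+1)$ links. Replacing $e'$ by $e$ on this component preserves admissibility. By minimality of $e'$, at least half of its links are faulty.

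There are at most $L^2C^k$ ways to choose a connected set of $k$ links together with a subset. Thus

$$P_{\rm fail}\le L^2\sum_{k\ge L/(\ell+1)}C^k(8\delta)^{k/2C}.$$

For $\delta$ small enough, this is at most $e^{-cL}$ at large $L$. This completes the proof of Theorem 1. ∎

## Appendix D: The Gaussian converse

We combine three known devices: logarithmic spin waves around isolated defects [12], the decomposition of a sparse set into islands [13], and the replacement of noisy observations by erasures [14]. Constants in this appendix may depend on $v$.

### Reduction to sparse observations

Let $\mathcal H_0$ be the space of real functions on the faces of the plane, modulo constants, that satisfy

$$h(x+L)=h(x),\qquad h(x+iL)=h(x)+\Theta(h)$$

for some real $\Theta(h)$. Give it the squared norm $\mathcal E(h)=\sum_e(\partial h)_e^2$, summed over the torus.

Decompose $\xi=\partial h+\xi^\perp$ orthogonally, with $h\in\mathcal H_0$. Then $h$ has density proportional to $e^{-\mathcal E(h)/2v}$ and is independent of $\xi^\perp$. The flux of $n$ through a vertical cut is $\Theta=\Theta(h)$ plus the flux of $\xi^\perp$. A successful decoder that is also given $\xi^\perp$ therefore determines $\lfloor\Theta\rfloor\bmod q$.

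Let $U\in\ell^2(\mathbb Z_q)$ be the indicator vector of this residue. For any data $Z$, put

$$V(Z)=\mathbb E\,\|U-\mathbb E[U\mid Z]\|^2 .$$

Every guess of the residue from $Z$ is wrong with probability at least $V(Z)/2$. This follows from $1-\sum_kp_k^2\le2(1-\max_kp_k)$, applied to the posterior probabilities.

For $s\ge1$, the Fourier series of the density $w_s$ of $N(0,s^2)$ modulo one gives

$$|w_s-1|\le3e^{-2\pi^2s^2}. \tag{D1}$$

We may thus regard $\omega_f\bmod1$ as exactly uniform outside a random set $S_0$, which contains each face independently with probability $3e^{-2\pi^2\kappa}$.

We will construct decreasing subspaces $\mathcal H_j$ and decreasing sets $S_j$, using randomness independent of $h$. Let $h_j$ be the component of $h$ in $\mathcal H_j$. The *level-$j$ data* $Z_j$ consist of:

- $S_0$ and the randomness used to construct $\mathcal H_j$ and $S_j$;
- the component $h-h_j$ and the value $\Theta\bmod1$;
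- the values $h_j(x)+c_j\bmod1$ for $x\in S_j$, where $c_j$ is an independent uniform offset.

The offset makes the choice of additive constant in $h_j$ irrelevant. The decoder's data and $\xi^\perp$ can be generated from $Z_0$ and independent randomness. Hence

$$P_{\rm fail}\ge V(Z_0)/2 . \tag{D2}$$

**Lemma 6.** *Let $X\in\mathbb R/\mathbb Z$, and let $g\sim N(0,s^2)$ with $s\ge1$ be independent of $(U,X,Z)$. If $18e^{-4\pi^2s^2}\le\eta\le1$, then*

$$V(Z,\,X+g\bmod1)\ge(1-\eta)V(Z)+\eta V(Z,X).$$

*Proof.* Condition on $Z$ and put $f=\mathbb E[U\mid X]-\mathbb EU$. The density $p(y)$ of $X+g$ modulo one is at least $1/2$. Observing this variable lowers the mean square error by

$$\int_0^1\frac{\big\|\mathbb E[f\,(w_s(y-X)-1)]\big\|^2}{p(y)}\,dy\le\eta\,\mathbb E\|f\|^2,$$

by Eq. (D1). Observing $X$ itself lowers it by $\mathbb E\|f\|^2$. ∎

### Islands

Since $\pi v>1$, we can fix $a\in(0,1)$ with $\pi v(1-a)\ge(1+a)^2$. For a large integer $\Lambda_0$, set

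$$\Lambda_j=2^j\Lambda_0,\qquad\ell_0=\Lambda_0,\qquad\ell_{j+1}=\Lambda_j\ell_j,\qquad r_j=\Lambda_j^{1-a}\ell_j,\qquad\eta_j=\Lambda_j^{-2-a}.$$

Take $L\ge\ell_0$, and let $J$ be the largest index with $\ell_J\le L$.

For $j<J$, an *island* is a nonempty subset $D\subset S_j$ of diameter at most $\ell_j$ whose distance from $S_j\setminus D$ exceeds $\ell_{j+1}/10$. Distinct islands are disjoint. Choose a base point $x_D\in D$ by a fixed rule. Delete each island with probability $1-\eta_j$, using a fresh coin attached to its base point. What remains of $S_j$ is $S_{j+1}$.

Let $\mathcal H_{j+1}$ consist of the functions in $\mathcal H_j$ that are constant on each disc $|x-x_D|\le2r_j$. Here $D$ ranges over all level-$j$ islands, deleted or not.

By induction, whether $x\in S_j$ depends only on $S_0$ and the coins within distance $\ell_j/4$ of $x$. Let $z_j$ be the supremum, over discs of radius $\ell_j/10$, of the probability that $S_j$ meets the disc.

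Suppose $x\in S_j$ belongs to no island. Then the points of $S_j$ within distance $\ell_j+\ell_{j+1}/10$ of $x$ include two that are more than $\ell_j$ apart. Discs of radius $\ell_j/10$ containing these two points meet $S_j$ independently. Also, each such disc meets at most one island. Covering a disc of radius $\ell_{j+1}/4$ by $C\Lambda_j^2$ small discs, we obtain

$$z_{j+1}\le C\Lambda_j^2\eta_jz_j+C\Lambda_j^4z_j^2 .$$

For large $\Lambda_0$, this recursion propagates the bound $z_j\le\Lambda_j^{-5}$. Once $\Lambda_0$ is fixed, the bound holds at $j=0$ for all large $\kappa$. Since $L<\Lambda_J\ell_J$,

$$\mathbb P(S_J\ne\emptyset)\le C\Lambda_J^2z_J\le\tfrac12 . \tag{D3}$$

### Flattened spin waves

We next show that the constraints defining $\mathcal H_j$ cost little energy. Extend all islands periodically to the plane.

Let $F_i$ act radially around each level-$i$ base point. It sends a radius $t\le3r_i$ to $0$ and a radius $t\in[3r_i,6r_i]$ to $2(t-3r_i)$, and it is the identity elsewhere. For large $\Lambda_0$ these discs are disjoint, and $F_i$ is 2-Lipschitz. The composition

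$$F_{<j}=F_{j-1}\circ\dots\circ F_0$$

moves points by at most $\sum_{i<j}3r_i\le\ell_j/2$. For every $i<j$, it collapses each level-$i$ disc of radius $2r_i$ to a point. Hence $\psi\circ F_{<j}\in\mathcal H_j$ for every function $\psi$ on the plane with the periodicity of $\mathcal H_0$.

Tile the plane by nested grids of cells with sides $\ell_i$. Let $k_i=4$ on the $\ell_i$-cells within distance $8r_i$ of a level-$i$ base point, and let $k_i=1$ elsewhere. The base points are $\ell_{i+1}/10$ apart, so the mean of $k_i$ on each $\ell_{i+1}$-cell is at most $1+C\Lambda_i^{-2a}$. Averaging one scale at a time, the product $K_j=\prod_{i<j}k_i$ has mean at most $1+\sigma$ on each $\ell_j$-cell, where

$$\sigma=\prod_{i\ge0}(1+C\Lambda_i^{-2a})-1 .$$

This tends to zero as $\Lambda_0\to\infty$.

On a unit segment starting at $x$, the map $F_{<j}$ has Lipschitz constant at most $K_j(x)^{1/2}$. It is the identity there if $K_j(x)=1$. Otherwise $K_j(x)\le\frac43(K_j(x)-1)$. For compactly supported $\psi$, it follows that

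$$\mathcal E(\psi\circ F_{<j})\le\mathcal E(\psi)+C\sigma\sum_Q\ell_j^2\operatorname{Lip}_Q(\psi)^2 . \tag{D4}$$

The sum runs over the $\ell_j$-cells, and $\operatorname{Lip}_Q$ is the Lipschitz constant on the $\ell_j$-neighborhood of $Q$.

For a level-$j$ island, put $\lambda_j=\ln(r_j/3\ell_j)$. Take $\psi=\lambda_j^{-1}\ln(r_j/|x-x_D|)$, truncated to $[0,1]$. Then $\mathcal E(\psi)\le2\pi/\lambda_j+C/\lambda_j^2$, and the sum in Eq. (D4) is at most $C/\lambda_j$. For large $\Lambda_0$, the periodized function $\psi_D=\psi\circ F_{<j}\in\mathcal H_j$ thus satisfies

$$\mathcal E(\psi_D)\le2\pi(1+a)/\lambda_j . \tag{D5}$$

It equals one on $D$, vanishes on $S_j\setminus D$, and has $\Theta(\psi_D)=0$. Its gradient is supported in $|x-x_D|\le2r_j$. The $\psi_D$ are therefore orthogonal to each other and to $\mathcal H_{j+1}$.

The same estimate, averaged over many periods, applies to $\psi(x)=\operatorname{Im}(x)/L$. It produces $\psi_*\in\mathcal H_J$ with

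$$\Theta(\psi_*)=1,\qquad\mathcal E(\psi_*)\le1+C\sigma\le2 . \tag{D6}$$

### Removing the observations

Decompose orthogonally

$$h_j=h_{j+1}+\sum_Dg_D\psi_D+h',$$

and reveal $h'$, which can only lower $V$. The components are independent Gaussians, and $U$ does not depend on the amplitudes $g_D$.

At a point of $S_j$ outside the islands, the observation is now $h_{j+1}(x)+c_{j+1}$ modulo one. On an island, all observations reduce to the single value

$$X_D+g_D\bmod1,\qquad X_D=h_{j+1}(x_D)+c_{j+1}\bmod1 .$$

The amplitude $g_D$ appears in no other observation. Its variance $s^2=v/\mathcal E(\psi_D)$ is at least one for large $\Lambda_0$. By Eq. (D5) and the choice of $a$,

$$18e^{-4\pi^2s^2}\le C\Lambda_j^{-2\pi v(1-a)/(1+a)}\le C\Lambda_j^{-2-2a}\le\eta_j .$$

Apply Lemma 6 to one island at a time. Each noisy observation is replaced by $X_D$ with probability $\eta_j$, and by nothing otherwise. The resulting data are $Z_{j+1}$, so

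$$V(Z_0)\ge V(Z_1)\ge\dots\ge V(Z_J). \tag{D7}$$

On the event $S_J=\emptyset$, condition first on all of $Z_J$ except $\Theta\bmod1$. Then $\Theta$ is Gaussian with variance

$$v\sup_{0\ne\psi\in\mathcal H_J}\frac{\Theta(\psi)^2}{\mathcal E(\psi)}\in[v/2,\,v].$$

The lower bound is Eq. (D6), and the upper bound is Cauchy–Schwarz.

Now condition on $\Theta\bmod1$ as well. The two allowed values nearest the mean each have probability bounded below in terms of $v$. They differ by one, so they give different values of $U$ for every $q\ge2$. With Eq. (D3), this shows that $V(Z_J)\ge c(v)>0$. Equations (D2) and (D7) complete the proof of Theorem 2. ∎

## References

[1] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, Topological quantum memory, J. Math. Phys. **43**, 4452 (2002).

[2] R. Mukherjee and S. Trebst, Nishimori threshold estimation for Bayesian inference and $\mathbb Z_q$ surface code decoding, arXiv:2607.18374.

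[3] J. V. José, L. P. Kadanoff, S. Kirkpatrick, and D. R. Nelson, Renormalization, vortices, and symmetry-breaking perturbations in the two-dimensional planar model, Phys. Rev. B **16**, 1217 (1977).

[4] D. R. Nelson and J. M. Kosterlitz, Universal jump in the superfluid density of two-dimensional superfluids, Phys. Rev. Lett. **39**, 1201 (1977).

[5] C. Garban and A. Sepúlveda, Statistical reconstruction of the Gaussian free field and KT transition, arXiv:2002.12284.

[6] J. Aru and J. Junnila, Reconstructing the base field from imaginary multiplicative chaos, Bull. London Math. Soc. **53**, 861 (2021).

[7] J. L. Cardy and S. Ostlund, Random symmetry-breaking fields and the XY model, Phys. Rev. B **25**, 6899 (1982).

[8] D. H. U. Marchetti and A. Klein, Power-law falloff in two-dimensional Coulomb gases at inverse temperature $\beta>8\pi$, J. Stat. Phys. **64**, 135 (1991).

[9] R. Bauerschmidt, J. Park, and P.-F. Rodriguez, The Discrete Gaussian model, I. Renormalisation group flow at high temperature, arXiv:2202.02286.

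[10] C. Vuillot, H. Asasi, Y. Wang, L. P. Pryadko, and B. M. Terhal, Quantum error correction with the toric Gottesman–Kitaev–Preskill code, Phys. Rev. A **99**, 032344 (2019).

[11] A. Vijay and J. Y. Lee, Information critical phases under decoherence, arXiv:2512.22121.

[12] J. Fröhlich and T. Spencer, The Kosterlitz–Thouless transition in two-dimensional Abelian spin systems and the Coulomb gas, Commun. Math. Phys. **81**, 527 (1981).

[13] P. Gács, Reliable cellular automata with self-organization, J. Stat. Phys. **103**, 45 (2001).

[14] Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, arXiv:1806.04195; E. Abbe and E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. **30**, 1066 (2020).
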